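# PROP1 for All but Logarithmically Many Couples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the division of indivisible goods among $n$ couples with additive valuations, where both partners enjoy their couple's whole bundle. Gölz and Yaghoubizade guarantee proportionality up to one good (PROP1) to one partner in each couple and PROP2 to the other, and they conjecture that everyone can get PROP1. We reduce the number of possible exceptions from $n$ to $O(\log n)$, independently of the number of goods. For an absolute constant $C$ and *any* prescribed set of at least $C\log n$ couples, some allocation is PROP2 for these couples and PROP1 for all other agents. Hence the conjecture holds whenever $C\log n$ couples have clear favorites, and every instance admits a $(1-O(\log n/n))$-approximation of PROP1. The full conjecture remains open.

We also answer a second question of theirs. EF1 for one partner and PROP1 for the other cannot be guaranteed: even with binary valuations, a common relaxation of the two axioms needs $\Omega(\sqrt n)$ goods.

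## 1 Introduction

An art society is closing, and its paintings are to be divided among the $n$ couples who funded it. A painting will hang in one couple's home, where both partners see it, whether or not they share a taste. Nora likes landscapes, and her husband Omar likes portraits. Each would like their household to receive a $1/n$ share of the collection, as measured by their own additive valuation. Since paintings cannot be cut, each will settle for *proportionality up to one good (PROP1)*: one more painting would bring the household up to that share.

For people who live alone, this is easy to arrange. One can even achieve *envy freeness up to one good (EF1)*, under which any envy for another household disappears when one of its paintings is removed. Gölz and Yaghoubizade [GY26] showed that EF1 can fail for three couples, and that PROP1 can fail for households of three. For any number of couples, they found an allocation that is PROP1 for one partner and PROP2 for the other. They conjectured that both partners can have PROP1, and they asked whether one of the two could additionally have EF1.

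Their theorem allows half of all agents to miss PROP1. For households of three, a constant fraction of exceptions is indeed unavoidable (Section 4.3). This leads to our question:

> *Among many couples, how many agents must forgo PROP1? And can one partner in each couple be protected from envy?*

### 1.1 Our Techniques and Results

In Section 3, we answer the second question negatively. There are binary instances in which EF$c$ for one partner and PROP$c$ for the other requires $c=\Omega(\sqrt n)$. This is tight.

Section 4 contains our main result, Theorem 7. For additive valuations, if any $C\log n$ couples volunteer to accept PROP2, then all other agents can be given PROP1. In Section 4.3, we deduce that an exact PROP1 allocation exists as soon as $C\log n$ couples have clear favorites, whatever the valuations of the others. We also deduce that, in every instance, all agents can come within an $O(\log n/n)$ fraction of a single good of PROP1.

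The proof serves the couples two at a time. Each pair divides its share of the remaining goods and rounds the result randomly. The rounding errors perturb the shares of later couples by amounts that grow with the number of goods. However, two couples with *different* valuations can repair such errors by trading. Trade fails only in directions on which the two couples agree. A geometric lemma lets us pair the couples so that all these directions lie close to one subspace of constant dimension, and we round without error in that subspace. When $k$ couples remain, the next pair is then short by only $O(1/k)$ goods in expectation. These shortfalls sum to $O(\log n)$, and the volunteers cover them.

### 1.2 Related Work

The closest work is [GY26]. Besides the results above, it proves PROP1 in special cases, for example when there are at most $2n$ goods. Its PROP2 allocation is also fractionally Pareto optimal and computable in polynomial time; we claim neither property. Bu et al. [BLL+23] study an equivalent model and obtain PROP-$O(\log n)$. Their logarithm is the number of goods that *each* agent may lack. Ours bounds the number of agents who may need a second good.

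Most other work concerns the asymptotically best number of goods in the relaxation. Manurangsi and Suksompong [MS22] obtain EF-$O(\sqrt n)$ for $O(n)$ agents. Dupré la Tour [D26], building on Manurangsi and Meka [MM26], shows that this is tight for couples when *both* partners' envy counts. The proportionality bounds of [MM26] and of Shekhovtsov et al. [SSCK26] hide constant factors, so they do not distinguish PROP1 from PROP2. Fairness for most agents has been studied within groups [SS19] and for individuals [EG26].

We borrow several techniques. Rounding along kernel directions goes back to Beck and Fiala [BF81], and keeping a bounded number of decisions open to Bárány and Grinberg [BG81]. Our variance bound is an elementary version of Bansal's sub-isotropic rounding [B19]. Truncating large values is common in fair division, see [BEF22]. The volunteers play the role of an absorber in the sense of [RRS06].

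## 2 Preliminaries

There are $n\ge2$ couples and a finite set $M$ of goods. Couple $g$ consists of agents $(g,1)$ and $(g,2)$, with nonnegative additive valuations $u_{g1},u_{g2}$. An *allocation* is a partition $\{B_g\}$ of $M$. For agent $(g,i)$, it is

- *EF$c$* if, for each $h$, there is $X\subseteq B_h$ with $|X|\le c$ and $u_{gi}(B_g)\ge u_{gi}(B_h\setminus X)$;
- *PROP$c$* if there is $X\subseteq M\setminus B_g$ with $|X|\le c$ and $u_{gi}(B_g\cup X)\ge u_{gi}(M)/n$.

We identify valuations with vectors in $\mathbb R^M$ and write $f(B)=f\cdot\mathbf 1_B$. The norm $\|\cdot\|$ and all distances are Euclidean, $\circ$ is the coordinatewise product, and $z_+=\max(z,0)$. Logarithms are natural, and $O(\cdot)$ hides only absolute constants.

**Truncation.** By adding worthless goods, assume that $|M|\ge 2n$. Fix an agent with valuation $u$, and rank the goods so that their values are $u^{(1)}\ge u^{(2)}\ge\cdots$. The first good is her *favorite*, and the first $n$ goods form her *top set* $T$. Let $\bar u=u(T)/n$ and $\tilde u(\alpha)=\min(u(\alpha),u^{(n)})$. Every set $X$ that contains her favorite satisfies

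$$u(X)-\frac{u(M)}n\;\ge\;\tilde u(X)-\frac{\tilde u(M)}n+\big(u^{(1)}-\bar u\big). \tag{1}$$

Indeed, $u-\tilde u$ assigns at least $u^{(1)}-u^{(n)}$ to $X$ and exactly $n(\bar u-u^{(n)})$ to $M$. Note that $u^{(1)}-\bar u\ge0$.

Her *normalized valuation* is $v=\tilde u/u^{(n)}$ if $u^{(n)}>0$, and $v=\mathbf 1_T$ otherwise. In both cases, $v\in[0,1]^M$, $v=1$ on $T$, and $\tilde u=u^{(n)}v$. Her *target* is $t=v(M)/n$. We add the subscript $gi$ when needed, and we set $E_g=\operatorname{span}(v_{g1},v_{g2})$.

**Fair steps.** Consider a point of a polytope and a line through it along which one can move in both directions within the polytope. A *fair step* goes to one of the two endpoints of the feasible segment, with the probabilities that make the expected displacement zero.

## 3 Envy Freeness for One Partner

We first show that giving up envy freeness for one partner does not help the other, up to constant factors. As in [MM26, D26], we use many copies of each good and partners with complementary valuations. Since only one partner's envy is bounded, we work with average imbalance instead of maximum imbalance.

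**Theorem 1.** *For each $n\ge64$, there is an instance with $n$ couples and $\{0,1\}$-valued goods with the following property. If an allocation is EF$c$ for one partner and PROP$c$ for the other in every couple, then $c\ge\sqrt{\lfloor n/64\rfloor}/144$.*

*Proof.* Let $N=\lfloor n/64\rfloor$. By a standard argument, recalled in Appendix A, there are $\varepsilon_1,\dots,\varepsilon_n\in\{\pm1\}^N$ such that

$$\frac1n\sum_g|\varepsilon_g\cdot x|\ge\frac{\|x\|}4\qquad\text{for all }x\in\mathbb R^N. \tag{2}$$

Take $N$ types of goods with $\lfloor n/2\rfloor$ copies each. Agents $(g,1)$ and $(g,2)$ value a good of type $j$ at $(1+\varepsilon_{gj})/2$ and $(1-\varepsilon_{gj})/2$, respectively. Consider an allocation as in the statement. Negating $\varepsilon_g$ preserves (2), so we may assume that the first partners are the EF$c$ ones.

Let $x_{hj}$ be the number of goods of type $j$ in $B_h$, minus $\lfloor n/2\rfloor/n$. Then $|x_{hj}|\ge1/3$ and $\sum_hx_h=0$. Put

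$$b_h=\mathbf 1\cdot x_h,\qquad X_{gh}=(b_h+\varepsilon_g\cdot x_h)/2.$$

The value of $B_h$ exceeds the proportional share by $X_{gh}$ for agent $(g,1)$, and by $b_h-X_{gh}$ for agent $(g,2)$. The two axioms therefore give

$$X_{gh}\le X_{gg}+c\le b_g+2c.$$

Since $\sum_hX_{gh}=0$, we get $b_g\ge-2c$ and $\frac1n\sum_h|X_{gh}|\le2(b_g+2c)$. Since also $\sum_gb_g=0$, the averages of $|b_h|$ and of $|X_{gh}|$ are both at most $4c$. Hence the average of $|\varepsilon_g\cdot x_h|=|2X_{gh}-b_h|$ over all $g,h$ is at most $12c$. By (2), it is at least $\sqrt N/12$. ∎

The bound matches the EF-$O(\sqrt n)$ guarantee of [MS22] up to a constant factor.

## 4 Proportionality

### 4.1 Serving the Couples in Pairs

We begin with a single couple. A fractional bundle can be rounded so that neither partner loses more than one good. Importantly, losses close to one good are unlikely.

**Lemma 2.** *For every couple $g$ and $y\in[0,1]^M$, there is a random bundle $B$ with $\mathbb E\mathbf 1_B=y$ such that each partner's loss $\ell=v_{gi}\cdot y-v_{gi}(B)$ is always at most $1$ and satisfies $\Pr[\ell>1-\sigma]\le3\sigma$ for all $\sigma\ge0$.*

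*Proof.* While $y$ has three fractional coordinates, take a fair step on them in a direction orthogonal to $E_g$. This preserves both partners' values. In the end, all coordinates except possibly two, say $y_1$ and $y_2$, are integral. Round these two as follows.

| Case | Goods chosen | Probability | Loss at most |
|---|---|---|---|
| $y_1+y_2\le1$ | none | $1-y_1-y_2$ | $y_1+y_2$ |
| | $1$ | $y_1$ | $y_2$ |
| | $2$ | $y_2$ | $y_1$ |
| $y_1+y_2>1$ | both | $y_1+y_2-1$ | $0$ |
| | $1$ | $1-y_2$ | $y_2$ |
| | $2$ | $1-y_1$ | $y_1$ |

The marginals are correct, and no loss exceeds $1$. In each case there are three outcomes, and an outcome with loss $\ell$ has probability at most $1-\ell$. ∎

Next, we decide which couples will trade with each other. The following lemma says that, whenever two paired couples nearly agree on a direction, this direction is close to a fixed subspace $U$. We prove it in Appendix B.

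**Lemma 3.** *Let $N\ge4$ be even, and let $E_1,\dots,E_N\subseteq\mathbb R^M$ be subspaces of dimension at most $2$. There are a subspace $U$ of dimension at most $1532$ and a partition of $\{1,\dots,N\}$ into pairs such that every pair $\{g,h\}$ satisfies*

$$\operatorname{dist}(p+q,U)\le15\,\|p-q\|\qquad\text{for all }p\in E_g,\ q\in E_h. \tag{3}$$

**Setup.** Fix $2D$ couples as *volunteers*, where $D\ge2$ and $n\ge2D+5$. If $n$ is odd, set aside one other couple as the *last couple*. Apply Lemma 3 once to the volunteers and once to the remaining couples. Let $U$ be the sum of the two resulting subspaces and, if $n$ is odd, the space $E_g$ of the last couple. Then (3) holds for all pairs, and $\dim U\le d:=3066$. Put $s=(d+1)(d+2)$.

Fix an order of the pairs in which the volunteers come first. We serve one pair per round, and we index the rounds by the number $k=n,n-2,\dots$ of couples not yet served.

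**State.** Between rounds, each served couple $g$ holds a lottery over bundles, with marginals $y_g\in[0,1]^M$. The vectors $y_g$ have disjoint supports. Couple $g$ is *open* if $y_g$ is not integral, and to *close* it means to give it the entire support of $y_g$ with certainty. A good is *free* if it lies in no support, so a good becomes free again if its coordinate drops to zero. Let $W_k$ be the set of free goods at the start of round $k$.

**Procedure.** A round $k\ge2$, serving the pair $\{g,h\}$, has four steps.

1. With probability $2/k$, close all open couples.

2. Partition $W_k$ into sets $W^g,W^h$, and let $x_g=\frac2k\mathbf 1_{W^g}$ and $x_h=\frac2k\mathbf 1_{W^h}$. The *shortfall* of agent $(g,i)$ is $\sigma_{gi}=(t_{gi}-v_{gi}\cdot x_g)_+$, and likewise for $h$. Choose the partition that minimizes the largest of the four shortfalls. Set $y_g=x_g$ and $y_h=x_h$.

3. While $y_g$ has at least $d+3$ fractional coordinates, take a fair step on $d+3$ of them, in a direction orthogonal to $U+E_g$. Then give $g$ the lottery of Lemma 2 for $y_g$. Do the same for $h$.

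4. While more than $d$ couples are open, choose $d+1$ of them. For each chosen couple $a$, pick two distinct bundles $A_a,A'_a$ of positive probability. Find coefficients $c_a$, not all zero, such that $\sum_ac_a(\mathbf 1_{A_a}-\mathbf 1_{A'_a})\perp U$. Shift probability $\tau c_a$ from $A'_a$ to $A_a$ for all chosen $a$, where $\tau$ is determined by a fair step.

Each iteration of Step 3 makes a coordinate integral, and each iteration of Step 4 eliminates a bundle from a lottery, so both loops terminate. If $n$ is odd, then in round $1$ we close all open couples and give $W_1$ to the last couple. If $n$ is even, round $2$ leaves no open couple and no free good. In both cases, the output is an allocation.

We call an iteration of Step 3 or 4 a *move*. The change $\Delta$ that a move makes to $\sum_g y_g$ has three properties:

- its expectation given the past is zero;
- it is orthogonal to $U$;
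- it has at most $s$ nonzero coordinates, because the bundles in any one lottery differ on at most $d+2$ goods.

Moreover, at most $d(d+2)\le s$ goods are held fractionally between rounds.

### 4.2 PROP1 for Almost All Couples

We first show that the free goods behave like a random sample of density $k/n$, with only a bounded expected error in the directions of $U$.

**Lemma 4.** *For each round $k$, we can write $\mathbf 1_{W_k}=\frac kn\mathbf 1-Y_k+R_k$, where*

*(a) $Y_k\perp U$, and $\mathbb E(f\cdot Y_k)^2\le s\,\frac kn\big(1-\frac kn\big)\|f\|^2$ for every fixed $f\in\mathbb R^M$;*

*(b) $\mathbb E\|R_k\|_1\le3s$, and always $\|R_k\|_1\le s\big(1+\frac{n-k}2\big)$.*

*Proof.* Let $w_j=\mathbf 1-\sum_gy_g$ at the start of round $j$. Steps 1 and 2 replace $w_j$ by $(1-\frac2j)w_j+\eta_j$, where $\eta_j$ is supported on the at most $s$ fractional coordinates of $w_j$. Each such coordinate is set to zero with probability $2/j$. Thus $\eta_j$ has expectation zero given the past, $\|\eta_j\|_1\le s$, and $\mathbb E\|\eta_j\|_1\le4s/j$.

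Let $\Delta_{j1},\Delta_{j2},\dots$ be the changes made by the moves of round $j$, padded with zeros to a deterministic number. Then $w_{j-2}=(1-\frac2j)w_j+\eta_j-\sum_l\Delta_{jl}$. Unrolling this over the earlier rounds $j=k+2,k+4,\dots,n$ gives

$$w_k=\frac kn\mathbf 1+\sum_j\frac k{j-2}\eta_j-Y_k,\qquad Y_k:=\sum_{j,l}\frac k{j-2}\Delta_{jl}.$$

Clearly $Y_k\perp U$. Each coordinate $w_k(\alpha)$ lies in $[0,1]$ and has mean $k/n$. As martingale differences are uncorrelated,

$$\sum_{j,l}\Big(\frac k{j-2}\Big)^2\,\mathbb E\,\Delta_{jl}(\alpha)^2\le\operatorname{Var}w_k(\alpha)\le\frac kn\Big(1-\frac kn\Big).$$

For the same reason, $\mathbb E(f\cdot Y_k)^2=\sum_{j,l}(\frac k{j-2})^2\,\mathbb E(f\cdot\Delta_{jl})^2$. By Cauchy–Schwarz, $(f\cdot\Delta_{jl})^2\le s\sum_\alpha f(\alpha)^2\Delta_{jl}(\alpha)^2$. These three facts give (a).

For (b), let $R_k=\sum_j\frac k{j-2}\eta_j+(\mathbf 1_{W_k}-w_k)$. The last term has $\ell_1$-norm at most $s$. The first bound follows from the telescoping sum $\sum_j\frac2{j(j-2)}\le\frac1k$, and the second from $\frac k{j-2}\le1$. ∎

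An agent's value for $W_k$ may still be far below its mean. The next lemma shows that the trade in Step 2 makes up for almost all of this.

**Lemma 5.** *Every agent served in a round $k\ge2$ has expected shortfall $O(1/k)$.*

The proof is in Appendix C, and its idea is as follows. By duality, it suffices to consider a weighted sum $p$ of one couple's valuations and a weighted sum $q$ of the other's. Let $\rho=\sqrt{k/n}\,\|p-q\|$. By (3) and Lemma 4, the sampling error costs the pair $O(\rho+1)$. Giving each good to the side that values it more gains about $\rho^2/2$ or more. The net loss is thus bounded, and Step 2 scales it by $2/k$.

Finally, we need the volunteers to hold goods that are useful to everyone. We prove this in Appendix D.

**Lemma 6.** *There are absolute constants $\epsilon,C_1>0$ with the following property. Let $K\ge C_1$ and $D=\lceil K\log n\rceil$, and let $n$ be large enough in terms of $K$. Then, with probability at least $1/2$, every agent's top set meets the output bundles of at least $\epsilon D$ volunteers.*

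We can now prove the main result.

**Theorem 7.** *There is an absolute constant $C$ such that the following holds. For every instance with $n$ couples and nonnegative additive valuations, and for every set $S$ of at least $C\log n$ couples, there is an allocation that is PROP2 for both partners in each couple of $S$ and PROP1 for both partners in every other couple.*

*Proof.* Define an agent's *need* for a bundle $B$ as $\lceil(t-1-v(B))_+\rceil$. This is the number of additional goods from her top set that would raise her value to $t-1$.

**Total need.** Consider an agent served in a round $k\ge2$, with shortfall $\sigma$. The moves of Step 3 preserve her value. By Lemma 2, her need under the initial lottery is at most $\lceil\sigma\rceil$, and it is positive with probability at most $\min(1,3\sigma)$. Her expected need under this lottery is therefore at most $3\sigma$.

Later moves change this quantity by zero in expectation, since it is linear in the lottery's probabilities. Closing her couple cannot increase it. By Lemma 5, her expected need in the output is $O(1/k)$.

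For an agent in the last couple, $v\in U$. Lemma 4 gives $v(W_1)\ge t-\|R_1\|_1$, so her expected need is at most $3s$. Summing over all rounds, the total need $Q$ of all agents satisfies $\mathbb EQ\le C_0\log n$, where the absolute constant $C_0$ does not depend on $D$.

**Choice of constants.** Fix a constant $K\ge C_1$ such that $D=\lceil K\log n\rceil$ satisfies $D\ge2$ and $\epsilon D\ge4C_0\log n+3$ for all $n\ge2$. The hypothesis implies $n\ge|S|\ge C\log n$. By taking $C$ large, we thus ensure that $|S|\ge2D$, that $n\ge2D+5$, and that $n$ is large enough for Lemma 6.

Run the procedure with $2D$ volunteers from $S$. By Markov's inequality, $Q\le4C_0\log n$ with probability at least $3/4$. Hence there is an outcome in which every top set meets the bundles of at least $Q+3$ volunteers. Fix such an outcome.

**Repair.** Handle the $Q$ units of need one at a time. For a unit belonging to agent $(g,i)$, choose a volunteer other than $g$ that has not been chosen before and whose original bundle meets $T_{gi}$. Transfer one such good to $g$.

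Each volunteer loses at most one good, and no other couple loses any. Afterwards, $v_{gi}(B_g)\ge t_{gi}-c$, with $c=2$ for volunteers and $c=1$ otherwise. Moreover, at least three volunteers holding goods of $T_{gi}$ were never chosen, so $|T_{gi}\setminus B_g|\ge2$.

**Proportionality.** Let $X$ consist of $B_g$ and $c$ goods of $T_{gi}\setminus B_g$, including the agent's favorite if it is not in $B_g$. Then $v_{gi}(X)\ge t_{gi}$, so $\tilde u_{gi}(X)\ge\tilde u_{gi}(M)/n$. By (1), the agent is PROP$c$. ∎

### 4.3 Toward PROP1 for Everyone

Since $S$ is arbitrary, we can choose volunteers who are able to afford the loss. Call an agent *selective* if at most $n/2$ goods are worth more to her than a third of her favorite. This is what we mean by having clear favorites.

**Corollary 8.** *If at least $C\log n$ couples consist of two selective agents, then a PROP1 allocation exists. The other couples may have arbitrary additive valuations.*

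*Proof.* Apply Theorem 7 to the truncated valuations $\tilde u$, with these couples as $S$. For an agent, let $X$ be her couple's bundle together with her highest-ranked good outside it, if there is one. Then $X$ contains her favorite.

Outside $S$, we have $\tilde u(X)\ge\tilde u(M)/n$, and (1) gives PROP1. In $S$, we have $\tilde u(X)\ge\tilde u(M)/n-u^{(n)}$. A selective agent satisfies $\bar u\le\frac23u^{(1)}$ and $u^{(n)}\le\frac13u^{(1)}$, so (1) again gives PROP1. ∎

Without such couples, the loss can be spread in several ways.

**Corollary 9.** *Let $r=\min(n,\lceil C\log n\rceil)$. In every instance with $n$ couples and additive valuations:*

*(a) There is an allocation in which every agent, after adding at most one good, has value at least*
$$\frac{u(M)}n-\frac{2r}n\,u^{(n)}\;\ge\;\Big(1-\frac{2r}n\Big)\frac{u(M)}n.$$
*It is PROP1 for every agent with $u^{(1)}\ge(1+4r/n)\,u^{(2)}$.*

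*(b) There is a lottery over PROP2 allocations in which each agent is PROP1 with probability at least $1-r/n$.*

*(c) All agents can be made PROP1, relative to their original shares, by handing out at most $2r$ extra copies of goods.*

*Proof.* The conclusion of Theorem 7 holds for every set $S$ of $r$ couples. For $r=n$, this is the theorem of [GY26] that PROP2 allocations exist for couples. For (b), choose $S$ uniformly at random. For (c), give each agent in $S$ a copy of her best good outside her bundle.

For (a), first let each of the $2r$ agents in $S$ take her highest-ranked remaining good. (Advance gifts of this kind also appear in [SSCK26].) Apply the theorem to the remaining goods $M'$, with the valuations $\tilde u$ defined from $M$. An agent in $S$ values her pick at least as much as any good of $M'$. Hence, with $X$ as in the previous proof, every agent has

$$\tilde u(X)\ge\frac{\tilde u(M')}n\ge\frac{\tilde u(M)}n-\frac{2r}n\,u^{(n)}.$$

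Both claims now follow from (1), using $u^{(n)}\le u(M)/n$ and $u^{(1)}-\bar u\ge\frac12(u^{(1)}-u^{(2)})$. ∎

Theorem 7 has no analogue for groups of three, as a variant of an example in [GY26] shows. Take three types of goods with $\lfloor n/2\rfloor+1$ copies each. The $i$-th member of every group values type $i$ at $0$ and all other goods at $1$. Every proportional share exceeds $1$, so a group needs two goods for all its members to be PROP1. At least $n/4-2$ groups therefore have a member who is not PROP1.

## 5 Conclusion

We showed that PROP1 can be guaranteed to all but $O(\log n)$ of $n$ couples with additive valuations, and that the exceptions can be chosen freely. By contrast, one partner's envy cannot be bounded by a constant number of goods while the other partner stays nearly proportional.

We have not proved the conjecture of Gölz and Yaghoubizade. By Corollary 8, a counterexample would have to contain, in all but $O(\log n)$ couples, an agent who values more than $n/2$ goods within a factor of three of her favorite. Our logarithm arises because the procedure can waste a constant number of goods each time the number of unserved couples halves. Avoiding this waste is a natural next step.

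## Appendix

### A The Sign Vectors in Theorem 1

Choose the $\varepsilon_g$ independently and uniformly. For a unit vector $x$, the variable $\varepsilon_1\cdot x$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality gives $\mathbb E|\varepsilon_1\cdot x|\ge1/\sqrt3$.

Let $\zeta_1,\dots,\zeta_n$ be further independent uniform signs. Symmetrization and the contraction inequality for the $1$-Lipschitz function $|\cdot|$ [SB14, Lemmas 26.2 and 26.9] give, respectively, the first two inequalities in

$$\mathbb E\sup_{\|x\|=1}\Big(\mathbb E|\varepsilon_1\cdot x|-\frac1n\sum_g|\varepsilon_g\cdot x|\Big)\le\frac2n\,\mathbb E\sup_{\|x\|=1}\sum_g\zeta_g|\varepsilon_g\cdot x|\le\frac2n\,\mathbb E\Big\|\sum_g\zeta_g\varepsilon_g\Big\|\le2\sqrt{\frac Nn}\le\frac14.$$

Since $1/\sqrt3-1/4>1/4$, some choice satisfies (2). ∎

### B Proof of Lemma 3: Pairing the Couples

We use the following fact twice. Among any three vectors in a space of dimension at most $2$, one is a linear combination of the other two with coefficients in $[-1,1]$. To see this, divide a linear dependence by its coefficient of largest absolute value.

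**Choosing $U$.** Call an ordered triple $(g,h,h')$ of indices, with repetitions allowed, *bad for $U$* if some $q\in E_g$ satisfies

$$\operatorname{dist}(q,U)>2\operatorname{dist}(q,E_h+E_{h'}).$$

Let $J=384$, and draw indices $g,h_1,h'_1,\dots,h_J,h'_J$ independently and uniformly. Put $F_j=E_{h_j}+E_{h'_j}$ and $U_j=\sum_{l\ne j}F_l$.

We claim that $(g,h_j,h'_j)$ is bad for $U_j$ for at most two values of $j$. Suppose it is bad for, say, $j=1,2,3$. Scale the witnesses $q_j\in E_g$ so that $\operatorname{dist}(q_j,U_j)=1$ and $\operatorname{dist}(q_j,F_j)<1/2$. By the fact, we may assume that $q_3=cq_1+c'q_2$ with $|c|,|c'|\le1$. Since $F_1+F_2\subseteq U_3$, we get $\operatorname{dist}(q_3,U_3)<1$, a contradiction.

By symmetry, $(g,h_1,h'_1)$ is bad for $U_1$ with probability at most $2/J$. This triple is independent of $U_1$. We can therefore fix a value $U$ of $U_1$ for which at most $2N^3/J$ triples are bad. Its dimension is at most $4(J-1)=1532$.

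**Choosing the pairs.** Say that $h$ is *close to* $g$ if there are $p\in E_g$ and $q\in E_h$ with $\operatorname{dist}(p,U)>7\|p-q\|$. Fix $g$, and let $H$ be the set of indices close to $g$. For each $h\in H$, scale the witnesses $p_h,q_h$ so that $\operatorname{dist}(p_h,U)=1$ and $\|p_h-q_h\|<1/7$.

Take any $(a,b,b')\in H^3$. The three vectors $p_a,p_b,p_{b'}$ lie in $E_g$. After a cyclic rotation of the triple, $p_a$ is a combination of $p_b$ and $p_{b'}$ with coefficients in $[-1,1]$. Then

$$\operatorname{dist}(q_a,E_b+E_{b'})<\tfrac37\qquad\text{and}\qquad\operatorname{dist}(q_a,U)>\tfrac67,$$

so the rotated triple is bad. Hence $|H|^3/3\le2N^3/J$, which means that $|H|\le N/4$.

If $h$ is not close to $g$, then for all $p\in E_g$ and $q\in E_h$,

$$\operatorname{dist}(p+q,U)\le2\operatorname{dist}(p,U)+\|p-q\|\le15\|p-q\|.$$

The graph of pairs satisfying (3) thus has minimum degree at least $3N/4-1\ge N/2$. By Dirac's theorem, it has a Hamiltonian cycle. As $N$ is even, it has a perfect matching. ∎

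### C Proof of Lemma 5: Gains from Trade

Let $\{g,h\}$ be the pair of round $k$, and drop the subscript $k$ from $W$, $Y$ and $R$. First allow fractional partitions $z\in[0,1]^W$, in which $g$ gets $z$ and $h$ gets $\mathbf 1-z$. An agent's *gap* is $\frac k2t$ minus her value for her couple's part. Let $Z$ be the minimum, over $z$, of the largest of the four gaps.

The polytope on which all gaps are at most $Z$ has a vertex, and this vertex has at most four fractional coordinates. Rounding them raises each gap by at most $4$. Every shortfall in Step 2 is therefore at most $\frac2k(Z_++4)$, and it remains to show that $\mathbb EZ_+=O(1)$.

**Duality.** For a probability vector $\lambda$ on the four agents, put

$$p=\lambda_{g1}v_{g1}+\lambda_{g2}v_{g2},\qquad q=\lambda_{h1}v_{h1}+\lambda_{h2}v_{h2},\qquad f=p-q.$$

By the minimax theorem,

$$2Z=\max_\lambda\Big[\frac kn(p+q)(M)-2\sum_{\alpha\in W}\max\big(p(\alpha),q(\alpha)\big)\Big].$$

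Coordinatewise, $|f|\le p+q\le1$, and so $2\max(p,q)=p+q+|f|\ge p+q+f\circ f$. The last vector has entries in $[0,2]$. Substituting $\mathbf 1_W=\frac kn\mathbf 1-Y+R$ yields

$$2Z\le2\|R\|_1+\max_\lambda\Big[(p+q+f\circ f)\cdot Y-\frac kn\|f\|^2\Big]. \tag{4}$$

**A bound for all $\lambda$ at once.** Fix an orthonormal basis $(e_l)$ of $E_g+E_h$, which has at most four elements. Write $e_l=p_l-q_l$ with $p_l\in E_g$ and $q_l\in E_h$. Let $b_l$ be the projection of $p_l+q_l$ onto $U^\perp$. By (3), $\|b_l\|\le15$. With $a$ ranging over the four agents, define

$$X=\sum_l\Big(|b_l\cdot Y|+\sum_a\big|(v_a\circ e_l)\cdot Y\big|\Big).$$

This sum has at most $20$ terms. The vectors $b_l$ and $v_a\circ e_l$ have norm at most $15$, and they are not random, because the pairs and their order were fixed in advance. Lemma 4(a) gives $\mathbb EX^2=O(k/n)$.

Now fix $\lambda$ and write $f=\sum_lc_le_l$, so that $|c_l|\le\|f\|$. The vectors $p-\sum_lc_lp_l\in E_g$ and $q-\sum_lc_lq_l\in E_h$ are equal, so their sum lies in $U$ by (3). As $Y\perp U$,

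$$(p+q)\cdot Y=\sum_lc_l\,(b_l\cdot Y).$$

Also, $f=\sum_a\pm\lambda_av_a$, and hence

$$f\circ f=\sum_{a,l}\pm\lambda_ac_l\,(v_a\circ e_l).$$

Together, these show that $(p+q+f\circ f)\cdot Y\le\|f\|X$. The maximum in (4) is therefore at most

$$\max_{\rho\ge0}\Big(\rho X-\frac kn\rho^2\Big)=\frac{nX^2}{4k},$$

whose expectation is $O(1)$. By Lemma 4(b), $\mathbb E\|R\|_1=O(1)$ as well. Thus $\mathbb EZ_+=O(1)$. ∎

### D Proof of Lemma 6: The Volunteers' Bundles

Call the first $D$ rounds *early*. These are the rounds that serve the volunteers.

**Top sets remain available.** Fix a top set $T$ and an early round $k$. By Lemma 4(b), for large $n$,

$$|W_k\cap T|\ge n-2D-sD-Y_k(T)\ge\tfrac34n-Y_k(T).$$

By Lemma 4(a), $\mathbb E\,Y_k(T)^2\le2sD$. Chebyshev's inequality shows that $|W_k\cap T|<n/2$ with probability at most $32sD/n^2$.

Let $\mathcal E$ be the event that $|W_k\cap T|\ge n/2$ for all $2n$ top sets and all early rounds. It fails with probability at most $64sD^2/n$, which is at most $1/4$ for large $n$. On $\mathcal E$, every early pair $\{g,h\}$ starts with $x_g(T)+x_h(T)\ge1$.

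**Many pairs are unlikely to miss $T$ together.** Fix $T$ and a set $I$ of at least $D/2$ early rounds. At any time during the procedure, define

$$A=\sum_gx_g(T),\qquad\Psi=\sum_g\sum_{\alpha\in T}\big(y_g(\alpha)+y_g(\alpha)^2\big),$$

where $g$ ranges over the couples of rounds in $I$ whose Step 2 has taken place. Let $\kappa=1/(9s)$. We claim that $e^{\kappa(A-\Psi)}$ is a supermartingale.

Step 2 raises $\Psi$ at least as much as $A$, and closing a couple can only raise $\Psi$. Now consider a move, and let $\delta$ be its change to the coordinates that appear in $\Psi$. The resulting change $\psi$ of $\Psi$ satisfies $\mathbb E\psi=\mathbb E\|\delta\|^2$, with expectations conditioned on the past. It also satisfies $|\psi|\le3\|\delta\|_1$. As $\delta$ has at most $s$ nonzero entries, $\psi^2\le9s\|\delta\|^2$ and $|\kappa\psi|\le1$. Hence

$$\mathbb Ee^{-\kappa\psi}\le1-\kappa\,\mathbb E\psi+\kappa^2\,\mathbb E\psi^2\le1,$$

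which proves the claim.

The supermartingale starts at $1$. Suppose that $\mathcal E$ holds and that no couple of $I$ ends with a good of $T$. Then, at the end, $A\ge D/2$ and $\Psi=0$. By Markov's inequality, this has probability at most $e^{-\kappa D/2}$.

**Union bound.** Choose $\epsilon\in(0,1/2)$ with $(e/\epsilon)^\epsilon\le e^{\kappa/4}$. If $T$ meets the bundles of fewer than $\epsilon D$ volunteers, then it is missed by all couples of some set $I$ of $D-\lfloor\epsilon D\rfloor$ early rounds. The number of such sets is

$$\binom D{\lfloor\epsilon D\rfloor}\le(e/\epsilon)^{\epsilon D}\le e^{\kappa D/4}.$$

Summing over these sets and over all top sets, the conclusion of the lemma fails with probability at most $\frac14+2n\,e^{-\kappa D/4}$. For $K\ge C_1:=8/\kappa$ and $n\ge8$, this is at most $1/2$. ∎
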